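\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{mathtools}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\para}[1]{\paragraph{#1}}
\setcopyright{none}

\begin{document}

\title{Beyond Soundness: Two-Sided Bounds for Kernel Test Oracles under Mean-Independent Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A test oracle for a low-precision kernel must tolerate every legal reduction order and should tolerate little else.
Shi recently gave an oracle with false-alarm probability at most $\delta$ when rounding errors are bounded and
conditionally centered, but without a guarantee of tightness. We supply such a guarantee. For a straight-line
program, an input with finite error envelopes and any seminorm on the outputs, we derive a sound error threshold. We
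also derive a lower bound on every threshold that is sound for all such error laws and all summation trees.

For smooth programs, away from jumps of the format spacing, the two bounds agree to first order in the unit roundoff
within a factor $1+\kappa$, and within $\kappa$ if there are no math-library errors. Here
$\kappa=1+O(1/\log(1/\delta))$ is below $1.35$ at $\delta=10^{-6}$, whatever the size, depth and number of outputs.
The earlier bounds can be too wide by a factor exponential in the depth. The proof identifies one summation tree
that dominates all others and compares martingales with random sign sums in an arbitrary seminorm. All results
concern the rounding model; we report no hardware experiments.
\end{abstract}

\maketitle

\section{Introduction}

GPU kernels that compute the same function return different numbers, because they add in different orders and use
different approximations of elementary functions. A test must allow for these differences. Whatever it allows beyond
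them is room for a fault to hide.

Shi~\cite{shi} derives the allowance from a reference program and a precision plan. The main theorem of that paper
bounds the false-alarm probability of a whole kernel call by $\delta$, for every permitted implementation and every
law of bounded, conditionally centered rounding errors. The theorem is one-sided. Tightness is measured rather than
proved, and the paper notes that it cannot tell whether a missed fault would also escape other $\delta$-sound oracles.

We strengthen the theorem to a two-sided statement. Fix a program, an input and a seminorm $\Phi$ that measures the
output error before the final store. Let $\tau^*$ be the least threshold for $\Phi$ that has Shi's guarantee. If the
analysis yields finite envelopes and $\delta\le1/20$, then
\begin{equation}\label{eq:main}
\max(Q^-,D^-)-r\;\le\;\tau^*\;\le\;\kappa\,Q^++D^++r,
\qquad \kappa=1+\frac{4.1}{\ln(1/\delta)-2.02}.
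\end{equation}
Here $Q^\pm$ are quantiles of two explicit random sign sums, $D^\pm$ account for library errors, and $r$ bounds the
nonlinear remainder. Both inequalities hold at finite precision. For smooth programs away from jumps of the format
spacing, $r$, $Q^+-Q^-$ and $D^+-D^-$ are of second order in the unit roundoff. Our contributions are:
\begin{itemize}
\item \emph{Worst order.} For terms of arbitrary signs, one tree, found by sorting, maximizes the $l$-th largest
  partial-sum magnitude for all $l$ at once (Lemma~\ref{lem:tree}). One implementation can thus stand for the whole
  class.
\item \emph{Soundness and optimality.} We prove \eqref{eq:main} (Theorem~\ref{thm:main}). The factor $\kappa$ comes
  from a tail comparison that holds in every seminorm and dimension (Lemma~\ref{lem:tail}), so the leading term
  pays for no union bound over outputs.
\item \emph{Checks and limits.} We give explicit per-element radii, and a range of stored values that no
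  $\delta$-sound elementwise oracle can reject, provided their rounding cells are longer than twice the remainder
  (Theorem~\ref{thm:element}).
\item \emph{Comparison.} On a chain of $d$ exactly accumulated $n\times n$ orthogonal transforms, the radii
  of~\cite{shi} can exceed ours by $n^{(d-1)/2}$. For matrix products without underflow, we bound $\tau^*$ within a
  constant factor with no additive term (Section~\ref{sec:eval}).
\end{itemize}

Propagating local errors through exact sensitivities is classical~\cite{linnainmaa,fptaylor}, as is bounding the
error of a given tree by its partial sums~\cite{hallman}. What we add is the exact maximization over trees, the
near-lossless passage to arbitrary error laws, and the lower bounds (Section~\ref{sec:related}).

\section{Background and Motivation}

\subsection{The Existing Guarantee}\label{sec:existing}

The calculus of~\cite{shi} attaches to each value a deterministic bound $D$, a worst-case total $W$ and a
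sub-Gaussian scale $R$. A call with $N$ outputs receives the radii
\begin{equation}\label{eq:shi}
B^{\mathrm{S}}=D+\min(W,\lambda_{\mathrm S}R),\qquad\lambda_{\mathrm S}=\sqrt{2\ln(8N/\delta)}.
\end{equation}
Under rounding, library, domain and evaluation assumptions, and a cap on the number of intermediate values, its
checks fail with probability at most $(1/2+e^{1/2}/4)\delta<0.92\,\delta$.

\subsection{Three Sources of Slack}

\para{Signs are forgotten} When one error reaches a value along several paths, the rules add magnitudes. The
contributions may in fact cancel, and the loss compounds with depth.

\para{Every addition is charged the full mass} Each addition in a sum of terms $t_i$ is charged at least
$u\sum|t_i|$, where $u$ is the unit roundoff. With mixed signs, no tree has a partial sum that large.

\para{Tails are bounded separately} Formula \eqref{eq:shi} ignores dependence between outputs. It also treats a few
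large errors and many small ones either all in the worst case or all in quadrature.

\section{Problem Formulation}

\subsection{Programs and Implementations}\label{sec:programs}

We unfold the reference and its plan into scalar nodes $1,\dots,m$ in dependency order, $N$ of which are outputs. On
the fixed input, node $j$ has reference value $v_j$, computed value $y_j$ and operand list $\pa(j)$. Inputs have
$y_j=v_j$. The other nodes are of three kinds.
\begin{itemize}
\item A \emph{function node} computes $y_j=g_j(y_{\pa(j)})+b_j$. Its library error $b_j$ has allowance
  $\beta_j(y_{\pa(j)})\ge0$.
\item A \emph{rounding node} has a principal operand $i$, with $v_j=v_i$ and $y_j=y_i+\xi$. Its rounding error $\xi$
  has allowance $h_j(y_{\pa(j)})\ge0$.
\item A \emph{sum node} has $n_j\ge2$ operands and $v_j=\sum_{i\in\pa(j)}v_i$. The operands are added along a binary
  tree. An addition with unrounded result $z$ returns $z+\xi$, where $\xi$ has allowance $h_j(|z|)$. The function
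  $h_j$ is nondecreasing, and $0\le h_j(z)\le u_jz+\eta_j$.
\end{itemize}
An \emph{implementation} chooses a tree, including the order of its leaves, for each sum node separately. Every
implementation performs the same number $M$ of roundings, called \emph{events}. We write $y,v\in\R^N$ for the output
vectors. Output $i$ is observed as $o_i=\fl_i(y_i)$, where the final store $\fl_i$ is nondecreasing.

Half the format spacing is the allowance used in~\cite{shi}; the allowance $u|z|$ gives the relative model
of~\cite{highammary,connolly}. Shape operations only rename nodes. A mean is a sum and a scaling in the order fixed
by the plan, a zero initial accumulator is one more operand, and a fused product is an event with $\xi=0$. A
block-scaled quantizer consists of two rounding nodes around a clipping function node, all with the block among
their operands. Maxima and semantic casts are function nodes. A truncating accumulator, or a scan with unspecified
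circuit, is represented by function nodes whose $\beta_j$ is a worst-case error bound. For these last two, our lower
bounds refer to this coarser description.

\subsection{Rounding Model and Assumptions}

\begin{itemize}
\item[\textbf{A1}] \emph{(Rounding.)} The events of an implementation occur in a fixed order compatible with the
  data flow. There is a filtration $(\mathcal F_e)$ such that the operands of event $e$ and all earlier errors are
  $\mathcal F_e$-measurable, $\E[\xi_e\mid\mathcal F_e]=0$, and $|\xi_e|$ is at most its allowance.
\item[\textbf{A2}] \emph{(Libraries.)} At each call, $|b_j|$ is at most its allowance. Nothing else is assumed
  about $b_j$.
\item[\textbf{A3}] \emph{(Domain.)} Nothing overflows, the node functions are defined on the boxes $I_j$ of
  Section~\ref{sec:envelopes}, and the quantities constructed there are finite. Outside its domain, a function is
  given the value zero.
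\item[\textbf{A4}] \emph{(Evaluation.)} The oracle's own formulas are evaluated exactly.
\end{itemize}
These parallel the assumptions of~\cite{shi}, except that A4 there postulates a safety margin for float64
evaluation. As in that model, intermediate values are real numbers. An \emph{admissible execution} is an
implementation together with a law satisfying A1 and A2.

\subsection{Sound and Optimal Thresholds}

\begin{definition}
An oracle is \emph{$\delta$-sound} if it fails with probability at most $\delta$ in every admissible execution. For
a seminorm $\Phi$ on $\R^N$, the \emph{optimal threshold} is
\[
\tau^*=\inf\{t:\ \Pr[\Phi(y-v)>t]\le\delta\text{ in every admissible execution}\}.
\]
\end{definition}

A weighted maximum $\Phi(z)=\max_i|z_i|/W_i$ describes per-element tolerances. Other seminorms describe
root-mean-square checks and checksums.

\section{A Two-Sided Error Calculus}

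\subsection{Sensitivities}

Define a strictly lower triangular matrix $A$ as follows. In the row of a sum node, each operand contributes $1$. In
the row of a rounding node, the principal operand contributes $1$. In the row of a function node, the operands
contribute the gradient of $g_j$ at $v_{\pa(j)}$; any other fixed coefficients may be used if $g_j$ is not smooth.
Put $G=(I-A)^{-1}$, and let $J_j\in\R^N$ be column $j$ of $G$ restricted to the outputs.

\subsection{Reductions}\label{sec:reductions}

Let a sum node have reference terms $t_1,\dots,t_n$ with total $s$. Append the term $-s$, sort the resulting list as
$w_1\ge\dots\ge w_{n+1}$, and put $P_l=w_1+\dots+w_l$. The sequence $P_l$ is concave with $P_0=P_{n+1}=0$, hence
nonnegative. The \emph{profile} $\sigma_1\ge\dots\ge\sigma_{n-1}$ of the node is the decreasing rearrangement of
\[
|s|,\ P_2,\ P_3,\ \dots,\ P_{n-1}.
\]
The \emph{sorted tree} adds the terms that precede the appended one from left to right, adds those that follow it
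from right to left, and then adds the two results if both exist. Let $K^*$ be the implementation that uses the sorted
tree at every sum node.

A sum node has one \emph{slot} per profile entry, and a rounding node has one slot. There are $M$ slots in all. For
a slot $e$ of node $i$, write $G_{je}=G_{ji}$ and $J_e=J_i$.

\subsection{Envelopes and Remainders}\label{sec:envelopes}

Let $\lambda=\sqrt{2\ln(200(m+M)/\delta)}$. We visit the nodes in order and compute an envelope $E_j$ for each.
Let $I_j=\prod_{i\in\pa(j)}[v_i-E_i,v_i+E_i]$.

At a function node, $\beta_j^+$ and $\beta_j^-$ are the supremum and infimum of $\beta_j$ on $I_j$, and
\[
\omega_j=\sup_{z\in I_j}\Big|g_j(z)-v_j-\sum_iA_{ji}(z_i-v_i)\Big|.
\]
These three numbers are zero at other nodes. At a rounding node with slot $e$, $q_e^+$ and $q_e^-$ are the supremum
and infimum of $h_j$ on $I_j$. At a sum node, dropping the index $j$, put $S=\sum_{i\in\pa(j)}E_i$,
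$\mu=\min(n,\lambda\sqrt n)$ and
\begin{equation}\label{eq:delta}
\Delta=\begin{cases}
\big(S+\mu(u\sigma_1+\eta)\big)/(1-\mu u)&\text{if }\mu u\le1/2,\\
e^{nu}(\sigma_1+S+n\eta)-\sigma_1&\text{otherwise.}
\end{cases}
\end{equation}
Its $l$-th slot has $q^+=h(\sigma_l+\Delta)$ and $q^-=h((\sigma_l-\Delta)_+)$. Finally, at every node,
\begin{equation}\label{eq:envelope}
E_j=\sum_i|G_{ji}|(\beta_i^++\omega_i)
+\min\Big(\sum_e|G_{je}|q_e^+,\ \lambda\Big(\sum_e(G_{je}q_e^+)^2\Big)^{1/2}\Big).
\end{equation}
Only nodes up to $j$ contribute to \eqref{eq:envelope}, so the definition is not circular.

\subsection{Checks}\label{sec:checks}

Let $\eps_e$ be independent uniform signs, one per slot, and put $X^\pm=\sum_e\eps_eq_e^\pm J_e$. For a seminorm
$\Phi$ define
\begin{gather*}
Q^\pm=\min\{t\ge0:\Pr[\Phi(X^\pm)>t]\le1.01\,\delta\},\\
D^\pm=\max_{|b_j|\le\beta_j^\pm}\Phi\Big(\sum_jb_jJ_j\Big),\qquad
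r=\max_{|\vartheta_j|\le\omega_j}\Phi\Big(\sum_j\vartheta_jJ_j\Big).
\end{gather*}
A subscript $i$ on these quantities means that $\Phi(z)=|z_i|$.

\para{Joint check} Put $\tau=\kappa Q^++D^++r$. The output $o$ passes if it is the stored image of some $z$ with
$\Phi(z-v)\le\tau$.

\para{Elementwise check} Put $L=\ln(2.03N/\delta)$ and
\[
H_i^\pm=\inf_{\theta>0}\frac1\theta\Big(L+\sum_e\ln\cosh\big(\theta q_e^\pm(J_e)_i\big)\Big),\qquad
B_i=H_i^++D_i^++r_i.
\]
The output passes if $\fl_i(v_i-B_i)\le o_i\le\fl_i(v_i+B_i)$ for all $i$. This is Shi's rounding-interval check
with new radii.

\section{Soundness, Optimality and the Single-Run Limit}

Throughout, A1--A4 hold, $0<\delta\le1/20$, $k=\ln(1/\delta)$, and
\[
\kappa=1+\frac{4.1}{k-2.02},\qquad\kappa'=1+\frac{5.7}{k-2.71}.
\]
Appendix~\ref{app:proofs} contains the proofs.

\subsection{Soundness and Optimality}

\begin{theorem}[Two-sided bound]\label{thm:main}
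For every program, input and seminorm $\Phi$:
\begin{enumerate}
\item[(a)] $\tau^*\le\tau=\kappa Q^++D^++r$, and the joint check is $\delta$-sound.
\item[(b)] $\tau^*\ge\max(Q^-,D^-)-r$.
\item[(c)] If $\Phi$ is the absolute value of a linear functional, then $\tau^*\ge Q^-/\kappa'+D^--r$.
\end{enumerate}
The lower bounds are witnessed by executions of the single implementation $K^*$.
\end{theorem}

All additions of a sum node reach the outputs through the same vector $J_j$. Only the multiset of their allowances
therefore matters, and Lemma~\ref{lem:tree} identifies the largest one. Lemma~\ref{lem:convex} replaces the unknown
law by independent signs, but only for convex costs. The indicator of a false alarm is not convex, and
Lemma~\ref{lem:tail} bridges that gap at the price $\kappa$. For the lower bounds, we run $K^*$ with errors
$\pm q_e^-$.

\begin{lemma}[Worst summation tree]\label{lem:tree}
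In every summation tree on $t_1,\dots,t_n$, the $l$-th largest magnitude among the $n-1$ exact partial sums is at
most $\sigma_l$. The sorted tree attains equality for all $l$.
\end{lemma}

For bounded random vectors, write $Z\preceq X$ if $\E\Psi(Z)\le\E\Psi(X)$ for every convex $\Psi:\R^N\to\R$. The
next lemma is standard~\cite{hoeffding,kwapien}.

\begin{lemma}[Convex domination]\label{lem:convex}
If $\zeta_e$ are martingale differences with $|\zeta_e|\le q_e$ for constants $q_e$, and $c_e\in\R^N$ are fixed, then
$\sum_e\zeta_ec_e\preceq\sum_e\eps_eq_ec_e$.
\end{lemma}

\begin{lemma}[Tail comparison]\label{lem:tail}
Let $X=\sum_e\eps_ec_e$ with fixed $c_e\in\R^N$, let $Z\preceq X$, and let $\Phi$ be a seminorm. If
$\Pr[\Phi(X)>t]\le e^{-a}$ with $t\ge0$ and $a>2$, then for every $\gamma>0$,
\[
\Pr\Big[\Phi(Z)>\Big(1+\frac{4\gamma}{a-2}\Big)t\Big]\le\frac{e^{-a}}{\gamma^2}.
\]
At $\gamma=1$, the factor cannot be replaced by $1+o(1/a)$, even for $N=1$.
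\end{lemma}

\subsection{Tightness}

Theorem~\ref{thm:main} bounds the slack of each individual call. The following corollary describes it as the
precision grows. Adding $p$ significand bits to a format multiplies its spacing by $2^{-p}$.

\begin{corollary}[First-order optimality]\label{cor:first}
Fix the program, the input, $\Phi$ and $\delta$. Suppose that each $g_j$ is $C^2$ near $v_{\pa(j)}$ with
$v_j=g_j(v_{\pa(j)})$. Suppose also that each allowance is Lipschitz near the reference operands or, for a sum node,
near the profile entries. Multiply all allowances, and all $u_j$ and $\eta_j$, by $\rho\to0$. Then
\[
\tau^*\le\tau\le C\tau^*+O(\rho^2)
\]
with $C=1+\kappa$. One may take $C=\kappa$ if all $\beta_j$ vanish, and $C=\kappa\kappa'$ if $\Phi$ is the absolute
value of a linear functional.
\end{corollary}

The constant in $O(\rho^2)$ depends on the fixed data, but $C$ depends only on $\delta$. The allowance $u|z|$ is
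always Lipschitz. Half the spacing is locally constant except at powers of two.

\subsection{Single-Run Detection Limits}

The threshold $\tau^*$ concerns values before the final store. The next theorem concerns the stored values and
allows acceptance sets of any shape. The \emph{cell} of a stored value $\bar o$ is the interval
$\fl_i^{-1}(\bar o)$.

\begin{theorem}[Elementwise oracles]\label{thm:element}
The elementwise check is $\delta$-sound. Conversely, put
\[
\underline B_i=\max\Big(\frac{Q_i^-}{\kappa'},\ \frac{\sqrt k-2}{\sqrt L}\,H_i^-\Big)+D_i^--r_i.
\]
Let $\bar o=\fl_i(z)$ for some $z$ with $|z-v_i|\le\underline B_i$, and suppose that the cell of $\bar o$ is longer
than $2r_i$. Then some admissible execution of $K^*$ has $\Pr[o_i=\bar o]>\delta$. Hence no $\delta$-sound oracle
fails on all outputs with $o_i=\bar o$.
\end{theorem}

This extends the single-run limit of~\cite{shi}, which assumes an oracle that accepts every legal output, to
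$\delta$-sound elementwise oracles. For a scalar output, such as a loss, it covers all deterministic $\delta$-sound
oracles. Under the hypotheses of Corollary~\ref{cor:first} and for $k>4$, the radii $B_i$ and $\underline B_i$ agree
to first order within the factor $\sqrt{\ln(2.03N/\delta)}/(\sqrt{\ln(1/\delta)}-2)$, library errors included.

\section{Computing the Bounds}

A profile costs one sort. Each row of $G$ costs one reverse sweep through the program. Given the local extrema of
Section~\ref{sec:envelopes}, the envelopes and all $D_i^\pm$ and $r_i$ therefore take a number of operations at most
quadratic in the size of the unfolded program. Theorems~\ref{thm:main} and~\ref{thm:element} remain valid, with the
same proofs, if the suprema are replaced by upper bounds and the infima by nonnegative lower bounds. Each $H_i^+$ is
a one-dimensional minimization, and every trial value of $\theta$ gives a sound radius.

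Direct sampling of $Q^+$ would need about $1/\delta$ trials. For per-element tolerances this can be avoided.

\begin{proposition}[Joint calibration]\label{prop:compute}
Let $\Phi(z)=\max_i|z_i|/W_i$ with $W_i>0$, and let $\delta$ and the numbers $q_e^+(J_e)_i/W_i$ be given rationals. A
randomized algorithm, running in expected time polynomial in their total bit length, returns $\hat Q$ with
$\hat Q\le Q^+$ except with probability $\delta/100$. The joint check with $\hat Q$ in place of $Q^+$ is
$\delta$-sound, the probability now including the algorithm's independent coins.
\end{proposition}

\section{Analytical Evaluation}\label{sec:eval}

\subsection{Comparison with the Existing Calculus}

\begin{proposition}[Exponential separation]\label{prop:gap}
Round a row vector of $n$ equal nonzero entries, and multiply it $d\ge1$ times by an orthogonal matrix with entries
$\pm n^{-1/2}$, using exact products and accumulations. Then $B_i^{\mathrm S}\ge n^{(d-1)/2}B_i$ for every output.
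\end{proposition}

Two transforms of width $4096$ already give a factor of $64$. No detection needs to be given up on other programs.
Under the hypotheses of both papers, run Shi's checks with parameter $\delta$ and one of ours with parameter
$0.08\,\delta$. By Section~\ref{sec:existing}, the combination is $\delta$-sound.

\subsection{Matrix Products at Finite Precision}

\begin{proposition}[No additive term]\label{prop:gemm}
Suppose that the only errors arise in output sum nodes, each over $n$ exactly computed terms. Suppose that
$\alpha uz\le h(z)\le uz$ for all $z\ge0$, where $\alpha>0$ and $\eta=0$, and that $\mu u<1/3$. Then for every input
and seminorm,
\[
Q^-\le\tau^*\le\frac\kappa\alpha\Big(1+\frac{16\mu u}{1-3\mu u}\Big)Q^-.
\]
\end{proposition}

The relative model has $\alpha=1$. Half the spacing, with unbounded exponent range, has $\alpha=1/2$. The condition
on $\mu$ holds for all $n<(3\lambda u)^{-2}$. For a product of two $4096\times4096$ matrices with $u=2^{-24}$ and
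$\delta=10^{-6}$, we have $\lambda<10$, and the factor is below $1.35/\alpha$.

\section{Discussion}

\para{Meaning of optimality} The lower bounds apply to oracles that promise soundness for all admissible
executions. Their witness uses a separate tree for each reduction, chosen for the input, and an extreme error law. An
oracle that knows the kernel's trees, or assumes uniformly distributed errors, may be tighter. Up to the stated
factors and remainders, such extra information is the only way to improve the threshold.

\para{Remaining gaps} At ties of a maximum, at clipping, and near the jumps of a semantic cast, $r$ can be of first
order. The theorems still hold there, but their two sides may be far apart. With library errors and a general
seminorm, our factor tends to $2$ rather than $1$ as $\delta\to0$.

\para{Hardware and cost} We do not show that deterministic round-to-nearest obeys A1. Our analysis is also more
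expensive than a single forward pass, and we have not measured its running time.

\section{Related Work}\label{sec:related}

\para{Checking kernels} The problem, the model, the interval check and the use of predictable truncation are taken
from Shi~\cite{shi}. TensorLean proves worst-case roundoff bounds that are invariant under execution
order~\cite{tensorlean}.

\para{Roundoff analysis} Reverse accumulation of local errors is due to Linnainmaa~\cite{linnainmaa}, and FPTaylor
combines first-order terms with rigorous remainders~\cite{fptaylor}. Probabilistic bounds under independence and mean
independence appear in~\cite{highammary,connolly}. Hallman and Ipsen treat a given tree to all orders and reserve a
separate failure budget for the higher-order terms~\cite{hallman}; our envelopes follow that idea.

\para{Extremal trees} With mixed signs, minimizing the total magnitude of the partial sums is
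NP-hard~\cite{kaowang}. Sao et al.\ determine extremal trees for the expected squared partial sums of random
inputs~\cite{sao}. Lemma~\ref{lem:tree} solves the maximization problem for each fixed input and for all monotone
symmetric costs at once. We know of no earlier statement of it for mixed signs.

\para{Tail comparison} Deriving tail bounds from convex comparison is a standard method~\cite{hoeffding,pinelis}.
Tails of vector-valued sign sums are known up to absolute constants~\cite{dilworth}. Recent work compares norms of
vector martingales with one-dimensional sign sums~\cite{juskevicius}. The proof of Lemma~\ref{lem:tail} applies a
functional inequality to a truncated function, as do Benjamini, Kalai and Schramm~\cite{bks} and Devroye and
Lugosi~\cite{devroye}. The latter bound quantile gaps through a Euclidean Lipschitz constant. Keller and Klein refine
this for scalar sums by separating large coefficients from small ones~\cite{keller}. We use a smooth form of that
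separation to bound the gap relative to the quantile itself, in every seminorm.

\section{Conclusion}

Under mean-independent rounding with free reduction order, one implementation and one random sign sum govern the
best sound threshold. They yield an upper and a lower bound for each call. For smooth programs away from spacing
jumps, the bounds match to first order within a factor that depends only on the false-alarm budget.

\appendix
\section{Proofs}\label{app:proofs}

\para{The three lemmas} These do not depend on the program model.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let the appended term have position $\pi$ in the sorted list. If $2\le\pi\le n$, the two chains of the sorted tree
have partial sums $P_2,\dots,P_{\pi-1}$ and $-P_{n-1},\dots,-P_\pi$, and the last addition gives $s$. If $\pi=1$, the
partial sums are $-P_{n-1},\dots,-P_1$, with $-P_1=s$. If $\pi=n+1$, they are $P_2,\dots,P_n$, with $P_n=s$. This
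proves the equality claim.

Now take any tree and attach a leaf of value $-s$ to its root. We obtain an unrooted tree with $n-1$ internal
vertices of degree three and $n+1$ leaves whose values sum to zero. Its internal edges correspond to the non-root
additions. Cutting such an edge leaves two sides with totals $s_\nu$ and $-s_\nu$, where $s_\nu$ is the exact partial
sum of that addition. Every root contributes $|s|$, so it suffices to prove the following for each $t>0$: if
$c\ge1$ internal edges have $|s_\nu|\ge t$, then at least $c$ of $P_2,\dots,P_{n-1}$ are at least $t$.

Direct each of these $c$ edges away from its side of positive total. Deleting them leaves $c+1$ components, each
containing an internal vertex. The components form a directed tree, which has a source $U$ and a different sink
$U'$. Every branch attached to $U$ has total at most $-t$, so the leaves in $U$ have total at least $t$. Likewise the
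leaves in $U'$ have total at most $-t$. If $U$ and $U'$ contain $l$ and $l'$ leaves, then $l\le n+1-l'$, $P_l\ge t$
and $P_{n+1-l'}\ge t$. By concavity, $P_i\ge t$ for $l\le i\le n+1-l'$.

Put $\bar l=\max(l,2)$ and $\bar l'=\max(l',2)$. A component with $l$ leaves and $f\ge1$ incident deleted edges has
$l+f-2$ internal vertices, by counting degrees. Thus $U$ and $U'$ have at least $\bar l-1$ and $\bar l'-1$ internal
vertices. Counting all internal vertices gives
\[
n-1\ge(\bar l-1)+(\bar l'-1)+(c-1),\qquad\text{so}\qquad c\le n+2-\bar l-\bar l'.
\]
The right side is the number of integers $i$ with $\bar l\le i\le n+1-\bar l'$. Each of them lies in $[2,n-1]$ and
has $P_i\ge t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Discard the indices with $q_e=0$. A convex function $\varphi$ lies below its chord on $[-q,q]$, so a centered
$\zeta$ in that interval satisfies $\E\varphi(\zeta)\le(\varphi(q)+\varphi(-q))/2$. Apply this conditionally on the
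past to replace the last difference by $q_e\eps_e$. Averaging over this independent sign leaves a convex function of
the earlier sum. Repeat from the last index to the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Assume $t>0$; the case $t=0$ follows by letting $t\downarrow0$. Define the seminorm $F(x)=\Phi(\sum_ex_ec_e)$, and
put $V=a/2>1$ and $\theta=(V-1)/t$.

\emph{Step 1.} We claim that every vector $\ell$ with $|\ell\cdot x|\le F(x)$ for all $x$ satisfies
\begin{equation}\label{eq:soft}
\sum_e\frac{\theta^2\ell_e^2}{1+\theta^2\ell_e^2}\le V.
\end{equation}
Otherwise there is $\theta'\in(0,\theta)$ such that $z=\theta'\ell$ has $\sum_ez_e^2/(1+z_e^2)=V$. Put
$m_e=z_e/\sqrt{1+z_e^2}$, and let $\Pr'$ have density $\prod_e(1+m_e\eps_e)$. Under $\Pr'$ the signs are independent
with means $m_e$. Hence $z\cdot\eps$ has mean $\sum z_em_e\ge V$ and variance $\sum z_e^2(1-m_e^2)=V$. Cantelli's
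inequality gives $\Pr'[z\cdot\eps\ge V-1]\ge1/(1+V)$. The density has second moment $\prod(1+m_e^2)\le e^V$, so by
Cauchy--Schwarz
\[
\Pr[z\cdot\eps\ge V-1]\ge e^{-V}/(1+V)^2.
\]
On this event $\ell\cdot\eps\ge(V-1)/\theta'>t$. By symmetry, and because $2e^V>(1+V)^2$,
\[
\Pr[F(\eps)>t]\ge2e^{-V}/(1+V)^2>e^{-2V}=e^{-a}.
\]
This contradicts the hypothesis and proves \eqref{eq:soft}.

\emph{Step 2.} Let $g=(F-t)_+$ on the cube, and let $x^e$ be $x$ with coordinate $e$ flipped. The logarithmic
Sobolev inequality for uniform signs~\cite{gross} states that
\[
\E\Big[g^2\ln\frac{g^2}{\E g^2}\Big]\le\frac12\sum_e\E\big(g(\eps)-g(\eps^e)\big)^2
=\E\sum_e\big(g(\eps)-g(\eps^e)\big)_+^2.
\]
We may assume $g\not\equiv0$. Since $\Pr[g>0]\le e^{-a}$, Jensen's inequality on the support of $g$ bounds the left
side below by $a\,\E g^2$.

The sum on the right vanishes where $g=0$. At any other point $x$, choose a supporting functional $\ell$ of $F$, so
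that $\ell\cdot x=F(x)$ and $|\ell\cdot x'|\le F(x')$ for all $x'$. Then $F(x^e)\ge F(x)-2|\ell_e|$. As a minimum is
at most a weighted average,
\[
\big(g(x)-g(x^e)\big)_+^2\le\min\big(g(x)^2,4\ell_e^2\big)
\le\frac{\theta^2\ell_e^2\,g(x)^2+4\ell_e^2}{1+\theta^2\ell_e^2}
=\Big(g(x)^2+\frac4{\theta^2}\Big)\frac{\theta^2\ell_e^2}{1+\theta^2\ell_e^2}.
\]
Summing with \eqref{eq:soft} gives $a\,\E g^2\le\frac a2(\E g^2+4e^{-a}/\theta^2)$. Therefore
\[
\E g^2\le\frac{4e^{-a}}{\theta^2}=e^{-a}\Big(\frac{4t}{a-2}\Big)^2.
\]

\emph{Step 3.} The function $(\Phi-t)_+^2$ is convex, so $\E(\Phi(Z)-t)_+^2\le\E g^2$. Markov's inequality gives the
stated bound.

\emph{Sharpness.} Let $X=M^{-1/2}\sum_{e\le M}\eps_e$, and let $Z$ be the same walk stopped when its magnitude first
exceeds $t'=t+1/(2t)$. Then $Z\preceq X$ by Lemma~\ref{lem:convex}. Write $T$ for the standard normal tail. As
$M\to\infty$, $\Pr[|X|>t]\to2T(t)$. By Donsker's theorem and reflection, the limit of $\Pr[|Z|>t']$ is asymptotic to
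$4T(t')\sim4e^{-1/2}T(t)$ as $t\to\infty$, which eventually exceeds $2T(t)$. Finally, $a\sim t^2/2$ gives
$t'/t=1+(1+o(1))/(4a)$.
\end{proof}

\para{Truncation} Fix an admissible execution. By Lemma~\ref{lem:tree}, we can match the additions of each sum node
to its slots so that each exact partial sum is at most the matched profile entry in magnitude. For $K^*$ we choose a
matching with equality. The matching does not depend on the errors, and we use it to identify events with slots.

Let $\hat h_e$ be the allowance of event $e$ in the run, and put $\tilde\xi_e=\xi_e\mathbf1[\hat h_e\le q_e^+]$. The
indicator is $\mathcal F_e$-measurable, so the $\tilde\xi_e$ are martingale differences bounded by $q_e^+$. By
Lemma~\ref{lem:convex},
\begin{equation}\label{eq:Z}
Z\coloneqq\sum_e\tilde\xi_eJ_e\preceq X^+.
\end{equation}

\begin{lemma}[Linearization]\label{lem:linear}
There is an event $\Good$ of probability at least $1-\delta/100$ on which the following hold. Every node has
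$|y_j-v_j|\le E_j$. Every unrounded partial sum is within its node's $\Delta$ of its exact value. Every
$\tilde\xi_e$ equals $\xi_e$. Moreover,
\begin{equation}\label{eq:linear}
y-v=Z+\sum_j(b_j+\vartheta_j)J_j,\qquad|b_j|\le\beta_j^+,\quad|\vartheta_j|\le\omega_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Good$ be the event that
\begin{enumerate}
\item[(i)] $|\sum_eG_{je}\tilde\xi_e|\le\lambda(\sum_e(G_{je}q_e^+)^2)^{1/2}$ for every node $j$, and
\item[(ii)] for every addition of every sum node, the total of the $\tilde\xi_e$ strictly below it in the tree has
  magnitude at most $\lambda\sqrt n\,h(\sigma_1+\Delta)$.
\end{enumerate}
By the Azuma--Hoeffding inequality, each of these at most $m+M$ conditions fails with probability at most
$2e^{-\lambda^2/2}$. The total is at most $\delta/100$.

Work on $\Good$ and use induction on $j$, so that $y_{\pa(j)}\in I_j$. At a function node, $|b_j|\le\beta_j^+$, and
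$\vartheta_j=g_j(y_{\pa(j)})-v_j-\sum_iA_{ji}(y_i-v_i)$ has magnitude at most $\omega_j$. At other nodes set
$b_j=\vartheta_j=0$. At a rounding node, $\hat h_e\le q_e^+$.

At a sum node, an addition whose unrounded result deviates by at most $\Delta$ has $\hat h_e\le q_e^+$, by the
matching and the monotonicity of $h$. It remains to bound the deviations. Suppose $\mu u\le1/2$, and proceed upward
through the tree. No error below the current addition has been truncated. By (ii) and the trivial bound
$n\,h(\sigma_1+\Delta)$, the deviation is at most
\[
S+\mu\,h(\sigma_1+\Delta)\le S+\mu\big(u(\sigma_1+\Delta)+\eta\big)=\Delta.
\]
Suppose instead $\mu u>1/2$. Number the node's additions in event order and put $d_l=S+\sum_{l'<l}|\xi_{l'}|$. The
$l$-th deviation is at most $d_l$, so $\sigma_1+d_{l+1}\le(1+u)(\sigma_1+d_l)+\eta$. Iterating gives $d_l\le\Delta$.

Thus every node $i\le j$ satisfies $y_i-v_i=\sum_{i'}A_{ii'}(y_{i'}-v_{i'})+f_i$, where $f_i$ is $b_i+\vartheta_i$
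plus the total of the node's own $\tilde\xi_e$. Solving this triangular system gives $y_j-v_j=\sum_iG_{ji}f_i$.
Condition (i) and $|\tilde\xi_e|\le q_e^+$ now yield $|y_j-v_j|\le E_j$. At the outputs, the same identity is
\eqref{eq:linear}.
\end{proof}

\begin{lemma}[Realization]\label{lem:real}
Let $\zeta_e$ be martingale differences, in an event order of $K^*$, with $|\zeta_e|\le q_e^-$. Let $b_j^0$ be
constants with $|b_j^0|\le\beta_j^-$. Then $K^*$ has an admissible execution in which, on $\Good$,
\[
y-v=\sum_e\zeta_eJ_e+\sum_j(b_j^0+\vartheta_j)J_j,\qquad|\vartheta_j|\le\omega_j.
\]
\end{lemma}

\begin{proof}
Define the run recursively. Put $\xi_e=\zeta_e\mathbf1[\hat h_e\ge q_e^-]$, and let $b_j$ be $b_j^0$ clipped to its
allowance. The indicator depends only on earlier differences, so A1 and A2 hold. On $\Good$, the operands of each
node lie in $I_j$, and the addition with profile entry $\sigma_l$ has an unrounded result of magnitude at least
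$(\sigma_l-\Delta)_+$. Hence $\hat h_e\ge q_e^-$ and $\beta_j(y_{\pa(j)})\ge\beta_j^-$ throughout. So
$\tilde\xi_e=\xi_e=\zeta_e$ and $b_j=b_j^0$ in \eqref{eq:linear}.
\end{proof}

\para{A one-sided quantile} For a scalar sign sum $Y$, put $t(Y)=\min\{t\ge0:\Pr[|Y|>t]\le2.02\,\delta\}$. Then
\begin{equation}\label{eq:onesided}
\Pr[Y\ge t(Y)]>1.01\,\delta,\qquad\Pr[|Y|>\kappa't(Y)]\le1.01\,\delta.
\end{equation}
If $t(Y)=0$, the first probability is at least $1/2$. Otherwise finite support and minimality give
$\Pr[|Y|\ge t(Y)]>2.02\,\delta$, and symmetry halves this. The second inequality is Lemma~\ref{lem:tail} with
$Z=X=Y$, $e^{-a}=2.02\,\delta$ and $\gamma=\sqrt2$, since $a\ge k-0.71>2$ and $4\sqrt2<5.7$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $t\ge0$ satisfy $\Pr[\Phi(X^+)>t]\le1.02\,\delta$. Apply Lemma~\ref{lem:tail} to \eqref{eq:Z} with
$e^{-a}=1.02\,\delta$ and $\gamma^2=1.02/0.98$. Since $a\ge k-0.02$ and $4\gamma<4.1$, we get
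$\Pr[\Phi(Z)>\kappa t]\le0.98\,\delta$. On $\Good$, \eqref{eq:linear} gives $\Phi(y-v)\le\Phi(Z)+D^++r$. Therefore
\begin{equation}\label{eq:sound}
\Pr[\Phi(y-v)>\kappa t+D^++r]\le0.99\,\delta.
\end{equation}
Take $t=Q^+$. The joint check passes whenever $\Phi(y-v)\le\tau$, with $z=y$.

(b) Apply Lemma~\ref{lem:real} with $\zeta_e=q_e^-\eps_e$ and $b^0=0$. On $\Good$, $\Phi(y-v)\ge\Phi(X^-)-r$. If
$t<Q^--r$, then $\Pr[\Phi(X^-)>t+r]>1.01\,\delta$, so $\Pr[\Phi(y-v)>t]>\delta$. Hence $\tau^*\ge Q^--r$. Next take
$\zeta=0$ and let $b^0$ attain $D^-$. Then $\Phi(y-v)\ge D^--r$ on $\Good$, whose probability exceeds $\delta$.

(c) Let $\Phi(z)=|\ell\cdot z|$ and $Y=\ell\cdot X^-$. Take $\zeta_e=q_e^-\eps_e$ and
$b_j^0=\beta_j^-\operatorname{sign}(\ell\cdot J_j)$. On $\Good$, $\ell\cdot(y-v)\ge Y+D^--r$. By
\eqref{eq:onesided}, $\ell\cdot(y-v)\ge t(Y)+D^--r$ with probability greater than $\delta$, and
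$t(Y)\ge Q^-/\kappa'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
The matrix $G$, the profiles and $\lambda$ do not depend on $\rho$. For small $\rho$, the first case of
\eqref{eq:delta} applies. Induction on $j$ shows that $\Delta$, $q_e^+$, $\beta_j^+$ and $E_j$ are $O(\rho)$, and
that $\omega_j=O(\rho^2)$ by Taylor's theorem. Each scaled allowance has local Lipschitz constant $O(\rho)$ and is
evaluated on a set of diameter $O(\rho)$. So $q_e^+-q_e^-$ and $\beta_j^+-\beta_j^-$ are $O(\rho^2)$. Using the same
signs in $X^+$ and $X^-$ gives $|Q^+-Q^-|\le\sum_e(q_e^+-q_e^-)\Phi(J_e)=O(\rho^2)$. Similarly $D^+-D^-$ and $r$ are
$O(\rho^2)$. Thus $\tau=\kappa Q^-+D^-+O(\rho^2)$, and parts (b) and (c) of Theorem~\ref{thm:main} give the three
constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:element}]
\emph{Soundness.} By \eqref{eq:Z}, $\E e^{\pm\theta Z_i}\le\prod_e\cosh(\theta q_e^+(J_e)_i)$. Markov's inequality,
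along a minimizing sequence of $\theta$, gives $\Pr[|Z_i|>H_i^+]\le2e^{-L}$. By Lemma~\ref{lem:linear}, all outputs
satisfy $|y_i-v_i|\le B_i$ except with probability $2Ne^{-L}+\delta/100<\delta$. The stores are monotone, so the
check then passes.

\emph{Comparing $H_i^-$ with a quantile.} This step is the usual exponential tilting argument. Put
$c_e=q_e^-|(J_e)_i|$ and $Y=\sum_ec_e\eps_e$, which has the law of $X_i^-$. We claim that
\begin{equation}\label{eq:tY}
t(Y)\ge\max\big(Q_i^-/\kappa',\ (\sqrt k-2)H_i^-/\sqrt L\big).
\end{equation}
The first bound follows from \eqref{eq:onesided}. For the second we may assume $k>4$ and that $M'\ge1$ of the $c_e$
are nonzero. Put
\[
\Lambda(\theta)=\sum_e\ln\cosh(\theta c_e),\qquad H(x)=\inf_{\theta>0}\frac{x+\Lambda(\theta)}\theta,\qquad
L_0=(\sqrt k-1)^2\in(1,L).
\]
The function $\Lambda'$ is concave on $[0,\infty)$ and vanishes at zero. Hence $\theta\Lambda'\le2\Lambda$, and
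$\Lambda(\gamma\theta)\le\gamma^2\Lambda(\theta)$ for $\gamma\ge1$. The latter gives
$H_i^-=H(L)\le\sqrt{L/L_0}\,H(L_0)$. Since $e/2>1.01$ and $Y$ is symmetric, it suffices to show
\begin{equation}\label{eq:tilt}
\Pr\big[Y\ge(1-L_0^{-1/2})H(L_0)\big]\ge\tfrac12\exp\big(-L_0-2\sqrt{L_0}\big)=\tfrac e2\,\delta.
\end{equation}
If $L_0\ge M'\ln2$, this follows from $H(L_0)\le\sum c_e$ and $\Pr[Y=\sum c_e]=2^{-M'}$. Otherwise consider
\[
\psi(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\sum_e\int_0^{\theta c_e}\frac{x}{\cosh^2x}\,dx,
\]
which increases continuously from $0$ toward $M'\ln2$. Choose $\theta$ with $\psi(\theta)=L_0$. Then
$H(L_0)\le\Lambda'(\theta)$ and $\theta\Lambda'(\theta)\ge2L_0$. Also $\theta^2\Lambda''(\theta)\le2L_0$, because
$\cosh^{-2}$ is decreasing on $[0,\infty)$. Under the density $\exp(\theta Y-\Lambda(\theta))$, the variable $Y$ has
mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. By Chebyshev's inequality, the event
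$\theta|Y-\Lambda'(\theta)|\le2\sqrt{L_0}$ has tilted probability at least $1/2$. On this event,
$Y\ge(1-L_0^{-1/2})\Lambda'(\theta)$ and the density is at most $\exp(L_0+2\sqrt{L_0})$. This proves
\eqref{eq:tilt}, and hence \eqref{eq:tY}.

\emph{Hitting the cell.} The cell of $\bar o$ contains a closed interval of length $2r_i$ that contains $z$. Let
$z'$ be its midpoint. By \eqref{eq:tY}, $|z'-v_i|\le t(Y)+D_i^-$, so $z'-v_i=t+d$ with $|t|\le t(Y)$ and
$|d|\le D_i^-$. Choose $|b_j^0|\le\beta_j^-$ with $\sum_jb_j^0(J_j)_i=d$.

We construct a martingale with steps bounded by $c_e$ that ends exactly at $t$ with probability greater than
$1.01\,\delta$. For $t=0$ use the zero martingale. By symmetry we may then assume $t>0$. Let $U_e$ be independent and
uniform on $[0,1]$, and set $\eps_e=1$ exactly when $U_e\le1/2$. From a position $x<t$, put $f=\min(c_e,t-x)$. Move up
by $f$ if $U_e\le c_e/(c_e+f)$, and down by $c_e$ otherwise. Skip indices with $c_e=0$, and stop on reaching $t$.

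Each step is conditionally centered. Since $c_e/(c_e+f)\ge1/2$, with equality when $f=c_e$, every step that does not
land on $t$ equals $c_e\eps_e$. A path that never reaches $t$ therefore has $Y<t$. So $t$ is reached with probability
at least $\Pr[Y\ge t(Y)]>1.01\,\delta$.

Write the steps as $\zeta_e(J_e)_i$, with $\zeta_e=0$ when $c_e=0$, and apply Lemma~\ref{lem:real}. With probability
greater than $\delta$, the walk ends at $t$ and $\Good$ holds. Then $|y_i-z'|\le r_i$, so $o_i=\bar o$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
We use two published results. The solutions of a $0$--$1$ knapsack inequality can be sampled uniformly in expected
polynomial time, and their number has a fully polynomial randomized approximation scheme~\cite{dyer}. Given such
routines and a membership test for each of several sets, the size of their union also has such a scheme~\cite{klm}.

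Rescale so that the coefficients are integers. Then $\Phi(X^+)$ takes integer values in an interval $[0,T]$, where
$T$ has polynomial bit length. For an integer $t$, the event $\Phi(X^+)>t$ is a union of $2N$ halfspaces of the cube.
Each is a knapsack solution set after flipping coordinates. We can therefore estimate $p(t)=\Pr[\Phi(X^+)>t]$ within
a factor $1.004$.

Call $t$ \emph{low} if the estimate is at most $1.015\,\delta$. Bisection between $-1$ and $T$ finds a low $\hat Q$
such that $\hat Q-1$ is not low. By taking medians of repeated estimates, we make all of them accurate except with
total probability $\delta/100$. When they are accurate, $p(\hat Q)\le1.02\,\delta$ and $p(\hat Q-1)>1.01\,\delta$. The
second inequality gives $\hat Q\le Q^+$. The first permits $t=\hat Q$ in \eqref{eq:sound}, so the total failure
probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
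Let $x$ be the common entry and $q=u|x|+\eta$. In~\cite{shi}, the rounding creates a private component with $R=W=q$.
The first product reduces it in quadrature, giving $R=q$ and $W=\sqrt n\,q$, and marks the new column axis as shared.
Each later product contracts a shared axis and adds magnitudes, which multiplies $R$ and $W$ by $\sqrt n$. Hence
$B_i^{\mathrm S}\ge n^{(d-1)/2}q\min(\sqrt n,\lambda_{\mathrm S})$.

In our calculus, $D_i^+=r_i=0$ and $q_e^+\le q$ for the $n$ initial roundings. Their vectors $J_e$ form an orthogonal
matrix, and all other slots have $q_e^+=0$. From $\ln\cosh z\le\min(|z|,z^2/2)$ we obtain
$B_i=H_i^+\le q\min(\sqrt n,\sqrt{2L})$. Finally $\sqrt{2L}\le\lambda_{\mathrm S}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gemm}]
Here $D^\pm=r=0$, so Theorem~\ref{thm:main}(b) gives the lower bound. For the upper bound, fix a sum node and call a
slot \emph{large} if its profile entry is at least $\sigma_1/2$.

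At least a quarter of the slots are large. To see this, assume $\sigma_1>0$ and let $P_{l^*}=\max_lP_l$. Then
$P_{l^*}\ge\sigma_1$, because $|s|\le\max(P_1,P_n)$. Concavity gives $P_l\ge\sigma_1/2$ for
$l^*/2\le l\le(l^*+n+1)/2$. This range contains at least $(n+1)/2$ integers, all in $[1,n]$. Discarding $1$ and $n$,
and noting that the first slot is always large, we find at least $\max(1,(n-3)/2)\ge(n-1)/4$ large slots.

Since $S=\eta=0$, we have $\Delta=\sigma_1\mu u/(1-\mu u)$. Every slot has $q_e^+\le q_e^-/\alpha+2u\Delta$. Every
large slot has $q_e^-\ge\alpha u(\sigma_1/2-\Delta)$, which implies $2u\Delta\le c\,q_e^-/\alpha$ with
$c=4\mu u/(1-3\mu u)$.

Split the slots of each node into four groups, none larger than its set of large slots. Write $X^+=X_0+\dots+X_4$,
where $X_0$ has coefficients $\min(q_e^+,q_e^-/\alpha)$ and $X_1,\dots,X_4$ carry the excess coefficients of the four
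groups. Lemma~\ref{lem:convex} gives $X_0\preceq X^-/\alpha$. All slots of a node share one vector $J_e$, so each
group can be moved onto large slots without changing its distribution. Hence $X_g\preceq cX^-/\alpha$ for $g\ge1$.

Now $X^+$ is the convex combination of $(1+4c)X_0$ and the four vectors $(1+4c)X_g/c$ with weights $1/(1+4c)$ and
$c/(1+4c)$. Each of these five vectors is dominated by $X=(1+4c)X^-/\alpha$. Therefore $Z\preceq X^+\preceq X$. The
proof of Theorem~\ref{thm:main}(a), with $X$ in place of $X^+$, gives $\tau^*\le\kappa(1+4c)Q^-/\alpha$.
\end{proof}

\end{document}
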